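\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newcommand{\pp}{\mathfrak{p}}
\newcommand{\PP}{\mathfrak{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

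\begin{document}

\title{When boundary penalties learn the wrong operator:
A converse to variational correctness for stationary diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Residual-based operator learning usually imposes Dirichlet data by an $L_2$ boundary penalty. Such losses are not \emph{variationally correct}, but existing theory suggests that the only price is convergence in a weaker norm. For the first-order least-squares loss of stationary diffusion, we show that the price can be convergence to a different operator, even with exact integration and global optimization. Suppose first that the coefficient is random only in an interior region, that the encoder leaves a uniform variance unresolved there, and that the decoder is unrestricted. We identify the limit of the minimizers in that region, which does not depend on the penalty weights. On a Lipschitz domain, the limit is correct for all data and all such models if and only if the Poisson kernel of the Dirichlet boundary is square integrable, and if and only if the loss bounds the interior error. This condition fails already for the Laplacian at a flat Dirichlet--Neumann junction. We then drop the encoder. For each $H^s$ penalty with $0\le s<1/2$, we construct a rough, uniformly elliptic random coefficient on the unit cube with the following property. For zero source, every smooth Dirichlet datum on two opposite faces, and all hypothesis classes of polynomial complexity, the loss of the minimizers tends to zero, and so does their flux, in measure outside two thin strips. This covers finite elements and ReLU or tanh networks with unbounded weights. For the $L_2$ penalty, the contrast can be arbitrarily close to one. Hence, among the $H^s$ penalties with $0\le s\le 1/2$, only the variationally correct one converges for all uniformly elliptic coefficients.
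\end{abstract}

\maketitle

\section{Introduction}

Surrogates for the solution operator of a parametric partial differential equation (PDE) can be trained on precomputed solutions or on the PDE residual \cite{RPK,WWP}. The second option needs no solution data, but it makes the loss the only link between the surrogate and the equation. A loss is called \emph{variationally correct} if it is equivalent to the squared error in a norm in which the PDE is well posed \cite{BDO}. Qiu, Dahmen and Chen \cite{QDC} built an operator learning framework on this principle. They use first-order system least-squares (FOSLS) losses \cite{CLMM} and incorporate mixed boundary data by variational lifts. They also point out that the error bound is lost if the Dirichlet data are imposed by an $L_2$ penalty instead.

This observation leaves open what else is lost. The $L_2$ penalty remains the standard choice, and the available theory is reassuring. For the Dirichlet problem on a smooth domain, the penalized loss still controls the error in $H^{1/2}(\Omega)$ \cite{SZK,MZ}. The same holds for the first-order loss when the coefficient is Lipschitz and the boundary is $C^{1,1}$ \cite[Lemma~2]{ZMM}. One might conclude that variational correctness matters for certification and for rates, but not for convergence. Even the failure of every error bound would not refute this view. A sequence with small loss and large error need not be a sequence of \emph{minimizers}, and the exact solution remains the only zero of the loss.

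In this work we show that the minimizers themselves can converge to the wrong operator. Two effects combine. A weak penalty may admit \emph{ghosts}, that is, nonzero interior fields generated by boundary errors of vanishing penalty. Moreover, a surrogate of finite capacity does not resolve the coefficient exactly, and the unresolved part produces a residual proportional to the predicted gradient. The minimizer lowers this residual by using ghosts to cancel the gradient. The loss then tends to zero faster along the wrong sequence than along any correct one.

Known failures of residual minimization have other sources. These include finitely many collocation points \cite{DBB,Langer}, strong-form residuals for discontinuous coefficients \cite{LuoZhou}, and spurious stationary points or unintended solutions of nonlinear problems \cite{ETO,QDC2}. Cases in which a lower residual selects a worse solution are reported empirically in \cite{Musah}. Here the equation is linear, the interior residual is the correct one, and all integrals are exact.

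Several ingredients are classical. The Poisson kernel of the Laplacian on a Lipschitz domain is square integrable \cite{Dahlberg}. This can fail for rough coefficients \cite{CFK}, and the square-root singularity at a flat junction is a known obstruction to an $L_2$ theory of the mixed problem \cite{Brown}. Input noise acts as a Tikhonov regularizer \cite{Bishop}, and vanishing Tikhonov regularization selects solutions of minimal norm \cite{EHN}. Our boundary layers use angular coefficients of the type studied in \cite{PS}, and a product over separated scales in the spirit of the singular measures in \cite{CFK}. What is new, to our knowledge, are the resulting statements about minimizers.

\textbf{Contributions.} For the FOSLS loss of stationary diffusion with a Dirichlet penalty, we prove the following.
\begin{enumerate}
\item \textit{The selected operator.} Suppose that the coefficient is random only in a region $D$, that the encoder leaves a uniform variance there, and that the decoder is unrestricted. Then the gradients of the minimizers converge on $D$ to the true gradient minus its projection onto the ghosts, for arbitrary penalty weights (Theorem~\ref{thm:select}).
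\item \textit{Convergence is equivalent to stability.} In this setting, with $D$ ranging over interior regions, the $L_2$ penalty converges if and only if it bounds the interior error, and if and only if the Poisson kernel is in $L_2$ (Theorem~\ref{thm:equiv}). A flat Dirichlet--Neumann junction violates the criterion in every dimension $d\ge2$. On a disc with one Dirichlet arc, the relative gradient error in a small uncertain inclusion is close to $100\%$.
\item \textit{Complete loss of the boundary data.} For each $H^s$ penalty with $s<1/2$, we construct one coefficient distribution on the cube for which all hypothesis classes of polynomial complexity learn zero interior flux, for zero source and any smooth Dirichlet datum (Theorem~\ref{thm:total}). The surrogate may depend on the full coefficient in an arbitrary measurable way.
\end{enumerate}

Section~\ref{sec:background} fixes the setting. Sections~\ref{sec:select}, \ref{sec:criterion} and~\ref{sec:total} contain the three results, and Section~\ref{sec:conclusions} discusses their limitations. The boundary layers are constructed in \ref{app:layers}.

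\section{Conceptual background and orientation}
\label{sec:background}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$ be nonempty and relatively open, and set $\Gamma_N=\partial\Omega\setminus\Gamma_D$. We write $\|\cdot\|$ and $\|\cdot\|_D$ for the $L_2$-norms on $\Omega$ and on $D\subset\Omega$. A \emph{coefficient} is a measurable scalar function with $\alpha\le\pp\le\beta$, where $0<\alpha<\beta$, and we set $\kappa:=\beta/\alpha$. Define
\begin{align*}
\U&:=\{\varphi\in H^1(\Omega):\varphi=0\text{ a.e.\ on }\Gamma_D\},\\
\Sigma&:=\{\tau\in H(\dv;\Omega):(\tau,\nabla\varphi)+(\dv\tau,\varphi)=0\text{ for all }\varphi\in\U\},
\qquad \HH:=\Sigma\times H^1(\Omega).
\end{align*}
Given data $f\in L_2(\Omega)$ and $g\in H^1(\Omega)$, let $u(\pp)\in g+\U$ solve
\[
(\pp\nabla u(\pp),\nabla\varphi)=(f,\varphi),\qquad\varphi\in\U .
\]
Its flux $\sigma(\pp):=\pp\nabla u(\pp)$ belongs to $\Sigma$. We denote the solution for $f=0$ by $E_\pp g$.

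For $0\le s\le1/2$, a weight $\omega\ge1$, and $\bv=[\tau,w]\in\HH$, the penalized loss is
\begin{equation}\label{loss}
\cL_\omega(\bv;\pp):=\|\tau-\pp\nabla w\|^2+\|\dv\tau+f\|^2+\omega\|w-g\|^2_{H^s(\Gamma_D)} .
\end{equation}
Here $H^s(\Gamma_D)$ carries the restriction norm from $H^s(\partial\Omega)$. The homogeneous Neumann condition is built into $\Sigma$, so the Dirichlet penalty is the only departure from the loss in \cite{QDC}. Let $\mu$ be a Borel probability measure on a set $\PP\subset L_2(\Omega)$ of coefficients. The \emph{risk} of a surrogate $\bv:\PP\to\HH$ is
\[
R_\omega(\bv):=\EE_{\pp\sim\mu}\big[\cL_\omega(\bv(\pp);\pp)\big].
\]

The interior residuals control the error up to the extension of the boundary error.

\begin{lemma}\label{lem:basic}
Uniformly in $\pp$ and $[\tau,w]\in\HH$,
\[
\|w-u(\pp)-E_\pp(w-g)\|_{H^1(\Omega)}\lesssim\|\tau-\pp\nabla w\|+\|\dv\tau+f\| .
\]
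\end{lemma}
\begin{proof}
The function $e$ on the left belongs to $\U$ and satisfies
$(\pp\nabla e,\nabla\varphi)=(\pp\nabla w-\tau,\nabla\varphi)-(\dv\tau+f,\varphi)$ for $\varphi\in\U$.
Take $\varphi=e$ and use Poincar\'e's inequality.
\end{proof}

Since $\|E_\pp\varphi\|_{H^1(\Omega)}\lesssim\|\varphi\|_{H^{1/2}(\Gamma_D)}$, the choice $s=1/2$ gives the known equivalence \cite{Stevenson}
\begin{equation}\label{correct}
\cL_1(\bv;\pp)\eqsim\|\bv-[\sigma(\pp),u(\pp)]\|^2_\HH .
\end{equation}
In that case every sequence with vanishing risk converges to the solution operator. For $s<1/2$, the pair $[\sigma(\pp),u(\pp)]$ is still the only zero of \eqref{loss}. The question is whether minimizers over growing hypothesis classes approach it.

\section{The operator selected by a penalized loss}
\label{sec:select}

\subsection{Encoders and unresolved variance}

A neural operator reads its input through an encoder. We describe the information retained at stage $n$ by a $\sigma$-field $\cF_n$ on $\PP$, increasing in $n$, and set
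\[
\pp_n:=\EE[\pp\,|\,\cF_n],\qquad \mathrm{var}_n:=\EE[(\pp-\pp_n)^2\,|\,\cF_n].
\]

\begin{assumption}\label{ass:model}
There are a coefficient $\bar\pp$ and a nonempty open set $D\subset\Omega$ such that every $\pp\in\PP$ equals $\bar\pp$ outside $D$. Moreover $\EE\|\pp-\pp_n\|^2\to0$, and there are constants $\nu_n>0$ and $\Lambda\ge1$ with
\[
\nu_n\le\mathrm{var}_n\le\Lambda\nu_n\qquad\text{a.e.\ on }\PP\times D .
\]
\end{assumption}

We then call $(\mu,\cF_n,\Lambda)$ a \emph{model on $D$} with background $\bar\pp$. Note that $\nu_n\to0$. The following examples all allow $\Lambda=1$. In the last two, the variables $y$ are independent and uniform on $[-1,1]$. The amplitudes $t_j\ge0$ are small enough for $\pp$ to be a coefficient, and infinitely many are positive.
\begin{enumerate}[label=(\roman*)]
\item \textit{Inclusions.} The set $D$ is a finite union of disjoint inclusions whose conductivities are independent and uniform on $[\alpha,\beta]$. The encoder quantizes each of them to $n$ bits. Then $\nu_n=(\beta-\alpha)^24^{-n}/12$.
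\item \textit{Truncated expansions.} On $D$, let $\pp=\bar\pp+\sum_jt_j\big(y_j\cos(k_j\cdot x)+y_j'\sin(k_j\cdot x)\big)$, and let the encoder keep the first $n$ terms. The frequencies are chosen so that $\pp$ determines the variables. Then $\nu_n=\frac13\sum_{j>n}t_j^2$.
\item \textit{Pixel averages.} Let $D$ be, up to a null set, a union of dyadic cubes of side $2^{-j_0}$. Let $\mathcal Q_j$ be the set of dyadic cubes of side $2^{-j}$ in $D$, and let $h_Q$ equal $\pm1$ on the two halves of $Q$ and $0$ elsewhere. Set
\begin{equation}\label{haar}
\pp=\bar\pp+\sum_{j\ge j_0}t_j\sum_{Q\in\mathcal Q_j}y_Qh_Q .
\end{equation}
The encoder keeps the averages over pixels of side $2^{-n}$, $n\ge j_0$. Then $\nu_n=\frac13\sum_{j\ge n}t_j^2$.
\end{enumerate}

The surrogates that use only the encoded input form the space $\X_n:=L_2(\PP,\cF_n,\mu;\HH)$. For $[\tau,w]\in\X_n$, conditioning on $\cF_n$ gives
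\begin{equation}\label{split}
\EE\|\tau-\pp\nabla w\|^2=\EE\|\tau-\pp_n\nabla w\|^2+\EE\int_D\mathrm{var}_n|\nabla w|^2\,dx .
\end{equation}
Thus the encoder adds a small Tikhonov term that acts only on $D$.

We call $\bv_n=[\tau_n,w_n]\in\X_n$ a \emph{trained sequence} if, for some weights $\omega_n\ge1$,
\begin{equation}\label{trained}
R_{\omega_n}(\bv_n)\le\Lambda\inf_{\X_n}R_{\omega_n}+o(\nu_n).
\end{equation}
The weights may grow arbitrarily fast. If a nested family of decoders is dense in $\X_n$, then near-minimizers over a sufficiently large member satisfy \eqref{trained}. Taking $\Lambda>1$ allows the optimizer to miss the minimum by a fixed factor.

\subsection{Ghost fields and the limit of trained sequences}

Let $\KK:=L_2(D;\R^d)$ and $\Y:=L_2(\Omega;\R^d)\times L_2(\Omega)\times H^s(\Gamma_D)$, and write
\[
J\bv:=\nabla w|_D,\qquad\cB_\pp\bv:=(\tau-\pp\nabla w,\ \dv\tau,\ w|_{\Gamma_D}),\qquad F:=(0,-f,g|_{\Gamma_D}),
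\]
so that $\cL_1(\bv;\pp)=\|\cB_\pp\bv-F\|_\Y^2$. The space of \emph{ghosts} is
\[
\cG(\pp):=\{\xi\in\KK:\text{ there are }\bv^k\in\HH\text{ with }J\bv^k\to\xi\text{ and }\cB_\pp\bv^k\to0\}.
\]
It is a closed subspace of $\KK$. With $\Pi_{\cG(\pp)}$ the orthogonal projection onto it, define
\[
\xi^\sharp(\pp):=(I-\Pi_{\cG(\pp)})\big(\nabla u(\pp)|_D\big).
\]

\begin{theorem}\label{thm:select}
Let $0\le s\le 1/2$ and let Assumption~\ref{ass:model} hold. Then every trained sequence satisfies $R_{\omega_n}(\bv_n)\to0$ and
\begin{equation}\label{limsup}
\limsup_{n\to\infty}\EE\|\nabla w_n\|_D^2\le\Lambda^2\,\EE\|\xi^\sharp\|_D^2 .
\end{equation}
If $\Lambda=1$, then
\[
\EE\big[\|\nabla w_n-\xi^\sharp\|_D^2+\|\tau_n-\pp\,\xi^\sharp\|_D^2\big]\to0 .
\]
\end{theorem}

Before the proof, note that by \eqref{split} any sequence in $\X_n$ whose gradients converge to the true ones on $D$ has risk at least $\nu_n(\EE\|\nabla u\|_D^2-o(1))$. For $\Lambda=1$, the proof shows that the minimal risk is $\nu_n(\EE\|\xi^\sharp\|_D^2+o(1))$. Whenever the two limits differ, the loss therefore prefers the wrong one by a fixed factor.

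\begin{proof}
\emph{Step 1: preliminaries.} We extend elements of $\KK$ by zero. For $e\in\KK$, let $\psi\in\U$ solve $(\pp\nabla\psi+e,\nabla\varphi)=0$ for all $\varphi\in\U$, and set $S_\pp e:=[\pp\nabla\psi+e,\psi]\in\HH$. Then
\begin{equation}\label{S}
\cB_\pp S_\pp e=(e,0,0),\qquad\|JS_\pp e\|_D\le\alpha^{-1}\|e\|_D,
\end{equation}
and $S_\pp e$ depends continuously on $(\pp,e)$.

If $\pp=\bar\pp$ outside $D$, then $\cB_\pp=\cB_{\bar\pp}+M_\pp J$ with $M_\pp\xi:=((\bar\pp-\pp)\xi,0,0)$. Let $\cZ\subset\KK\times\Y$ be the closure of $\{(J\bv,\cB_{\bar\pp}\bv):\bv\in\HH\}$. This subspace does not depend on $\pp$. By the definition of ghosts,
\begin{equation}\label{relaxed}
(\xi,F-M_\pp\xi)\in\cZ\quad\Longleftrightarrow\quad\xi\in\nabla u(\pp)|_D+\cG(\pp),
\end{equation}
and $\xi^\sharp(\pp)$ is the element of least norm in this affine space. It is bounded uniformly in $\pp$.

It is also measurable in $\pp$. Indeed, for $t>0$ the functional $\|y+M_\pp\xi-F\|_\Y^2+t\|\xi\|_D^2$ is coercive on $\cZ$, uniformly in $\pp$, so its minimizer $(\xi_t,y_t)$ depends continuously on $\pp$. As $t\downarrow0$ the first term vanishes and $\|\xi_t\|_D\le\|\xi^\sharp\|_D$. By \eqref{relaxed} this forces $\xi_t\to\xi^\sharp$.

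\emph{Step 2: upper bound for the minimal risk.} Set
\[
(\xi_n,y_n):=\EE\big[(\xi^\sharp,F-M_\pp\xi^\sharp)\,|\,\cF_n\big].
\]
This pair takes values in $\cZ$. Since $\pp$ is measurable with respect to the $\sigma$-field generated by all $\cF_n$, martingale convergence gives $\xi_n\to\xi^\sharp$ in $L_2(\mu;\KK)$. A direct computation yields
\[
y_n+M_{\pp_n}\xi_n-F=(e_n,0,0),\qquad e_n:=\EE[(\pp-\pp_n)\xi^\sharp\,|\,\cF_n],
\]
and $e_n\to0$ in $L_2(\mu;\KK)$ by dominated convergence. By \eqref{S}, the $\cF_n$-measurable, $\cZ$-valued pair
\[
(\xi_n',y_n'):=(\xi_n,y_n)-(JS_{\pp_n}e_n,\ \cB_{\bar\pp}S_{\pp_n}e_n)
\]
satisfies $y_n'+M_{\pp_n}\xi_n'=F$ and $\xi_n'\to\xi^\sharp$.

Fix $n$. By the definition of $\cZ$, there are simple functions $\bv^k\in\X_n$ with $(J\bv^k,\cB_{\bar\pp}\bv^k)\to(\xi_n',y_n')$ in mean square. Then $\cB_{\pp_n}\bv^k\to F$, while \eqref{split} gives
\[
R_{\omega_n}(\bv^k)\le\omega_n\EE\|\cB_{\pp_n}\bv^k-F\|_\Y^2+\Lambda\nu_n\EE\|J\bv^k\|_D^2 .
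\]
Letting $k\to\infty$, we obtain $\inf_{\X_n}R_{\omega_n}\le\Lambda\nu_n\EE\|\xi_n'\|_D^2$, whatever the value of $\omega_n$.

\emph{Step 3: passage to the limit.} By \eqref{split}, \eqref{trained} and Step 2,
\[
\nu_n\EE\|J\bv_n\|_D^2\le R_{\omega_n}(\bv_n)\le\Lambda^2\nu_n\big(\EE\|\xi^\sharp\|_D^2+o(1)\big).
\]
This proves \eqref{limsup} and $R_{\omega_n}(\bv_n)\to0$. In particular $\cB_\pp\bv_n\to F$ in $L_2(\mu;\Y)$.

Hence $(J\bv_n,\cB_{\bar\pp}\bv_n)$ is bounded in $L_2(\mu;\cZ)$, and each weak cluster point $(\xi,y)$ satisfies $y+M_\pp\xi=F$. By \eqref{relaxed} we have $\xi-\xi^\sharp\in\cG(\pp)$ almost surely, so
\[
\EE\|\xi\|_D^2=\EE\|\xi^\sharp\|_D^2+\EE\|\xi-\xi^\sharp\|_D^2 .
\]
If $\Lambda=1$, then \eqref{limsup} implies that $\xi=\xi^\sharp$ and that $J\bv_n$ converges strongly. The claim for $\tau_n$ follows from $\EE\|\tau_n-\pp\nabla w_n\|^2\to0$.
\end{proof}

The size of the effect can be read off from the background coefficient alone.

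\begin{corollary}\label{cor:background}
Let Assumption~\ref{ass:model} hold, and suppose that $\|\xi^\sharp(\bar\pp)\|_D\le\e\|\nabla u(\bar\pp)\|_D$. Then every trained sequence satisfies
\[
\limsup_{n\to\infty}\EE\|\nabla w_n\|_D^2\le(\Lambda\kappa^2\e)^2\,\EE\|\nabla u\|_D^2 .
\]
\end{corollary}
\begin{proof}
Let $\pp,\pp'$ be coefficients that agree outside $D$, and set $T\xi:=\xi+JS_\pp((\pp-\pp')\xi)$. By \eqref{S}, $\|T\|\le\kappa$. For $\bv\in\HH$, the pair $\tilde\bv:=\bv+S_\pp((\pp-\pp')J\bv)$ satisfies $\cB_\pp\tilde\bv=\cB_{\pp'}\bv$ and $J\tilde\bv=TJ\bv$. Therefore $T$ maps $\cG(\pp')$ into $\cG(\pp)$, and $\nabla u(\pp')|_D$ to $\nabla u(\pp)|_D$. It follows that
\begin{equation}\label{transport}
\|\xi^\sharp(\pp)\|_D\le\kappa\|\xi^\sharp(\pp')\|_D,\qquad\|\nabla u(\pp)\|_D\le\kappa\|\nabla u(\pp')\|_D .
\end{equation}
Thus $\|\xi^\sharp(\pp)\|_D\le\kappa^2\e\|\nabla u(\pp)\|_D$ for all $\pp\in\PP$, and \eqref{limsup} applies.
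\end{proof}

\begin{remark}\label{rem:whole}
If $D=\Omega$, there are no ghosts. The states in the definition of $\cG(\pp)$ then converge in $H^1(\Omega)$ to a solution of the homogeneous problem in $\U$. A wrong limit in Theorem~\ref{thm:select} therefore requires a part of the domain in which the coefficient is known.
\end{remark}

\section{A convergence criterion for the $L_2$ penalty}
\label{sec:criterion}

\subsection{Equivalence of convergence and interior stability}

Throughout this section $s=0$, and we fix a background $\bar\pp$ and a point $x_0\in\Omega$. Testing with the negative part shows that $E_{\bar\pp}\varphi\ge0$ if $\varphi\ge0$ on $\Gamma_D$. Hence $|E_{\bar\pp}\varphi|\le E_{\bar\pp}|\varphi|$.

We use the Harnack inequality and the interior H\"older and Caccioppoli estimates \cite[Chapter~8]{GT}. We also use Carleson's estimate \cite[Theorem~1.1]{CFMS}, combined with boundary H\"older continuity, in the following form. For $y\in\partial\Omega$ and $r>0$ there are $C,\theta>0$ such that every nonnegative $z\in H^1(\Omega)$ with $\dv(\bar\pp\nabla z)=0$ and zero trace on $\partial\Omega\cap B(y,r)$ satisfies
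\begin{equation}\label{carleson}
z(x)\le C|x-y|^\theta z(x_0),\qquad x\in\Omega\cap B(y,r/2).
\end{equation}

\begin{theorem}\label{thm:equiv}
For the $L_2$ penalty, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The Poisson kernel is square integrable, that is, $|(E_{\bar\pp}\varphi)(x_0)|\lesssim\|\varphi\|_{L_2(\Gamma_D)}$ for $\varphi\in H^1(\Omega)$.
\item For every open $D\Subset\Omega$,
\[
\|\nabla w-\nabla u(\pp)\|_D^2+\|\tau-\sigma(\pp)\|_D^2\lesssim\cL_1([\tau,w];\pp),
\]
uniformly in the data, in $[\tau,w]\in\HH$, and in all coefficients $\pp$ that equal $\bar\pp$ outside $D$.
\item For every open $D\Subset\Omega$, every model on $D$ with background $\bar\pp$, all data, and every trained sequence, $\EE\|\nabla w_n-\nabla u\|_D^2\to0$.
\end{enumerate}
If they fail, there is an open $D\Subset\Omega$ with the following property. For every model on $D$ and every $\e>0$, there are data for which all trained sequences satisfy
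\begin{equation}\label{fail}
\limsup_{n\to\infty}\EE\|\nabla w_n\|_D^2<\e\,\EE\|\nabla u\|_D^2 .
\end{equation}
If moreover $\Lambda=1$, the data with a correct limit on $D$ form a proper closed subspace of $L_2(\Omega)\times H^1(\Omega)$.
\end{theorem}

\begin{proof}
Assume (a). The Harnack inequality for $E_{\bar\pp}|\varphi|$ gives
\begin{equation}\label{harnack}
\sup_{D'}|E_{\bar\pp}\varphi|\lesssim\|\varphi\|_{L_2(\Gamma_D)}\qquad\text{for every }D'\Subset\Omega .
\end{equation}
By Caccioppoli's estimate and the second bound in \eqref{transport}, $\|\nabla E_\pp\varphi\|_D\lesssim\|\varphi\|_{L_2(\Gamma_D)}$. Now (b) follows from Lemma~\ref{lem:basic} and the identity $\tau-\sigma=(\tau-\pp\nabla w)+\pp\nabla(w-u)$. Statement (b) implies (c), because trained sequences have vanishing risk.

Suppose now that (a) fails. By a partition of unity, there is $y_0\in\overline\Omega$ such that, for every $k$, it fails among functions supported in $B(y_0,1/k)$. Taking absolute values and normalizing, we find $\varphi_k\ge0$ supported in $B(y_0,1/k)$ such that
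\[
\|\varphi_k\|_{L_2(\Gamma_D)}\to0,\qquad z_k:=E_{\bar\pp}\varphi_k\ge0,\qquad z_k(x_0)=1 .
\]
By the Harnack and H\"older estimates, a subsequence converges locally uniformly to a function $z$ with $z(x_0)=1$. Caccioppoli's estimate for the differences gives convergence in $H^1_{\rm loc}(\Omega)$.

Pick $y\in\Gamma_D\setminus\{y_0\}$. For large $k$, the traces of $z_k$ vanish on a fixed neighborhood of $y$ in $\partial\Omega$. By \eqref{carleson}, $z(x)\to0$ as $x\to y$. Thus $z$ is not constant, and we choose $D\Subset\Omega$ with $\|\nabla z\|_D>0$.

The pairs $[\bar\pp\nabla z_k,z_k]$ show that $\nabla z|_D\in\cG(\bar\pp)$. For the data $f=0$, $g=\varphi_k$ we have $u(\bar\pp)=z_k$, and so
\[
\frac{\|\xi^\sharp(\bar\pp)\|_D}{\|\nabla u(\bar\pp)\|_D}\le\frac{\|\nabla(z_k-z)\|_D}{\|\nabla z_k\|_D}\to0 .
\]
For large $k$, Corollary~\ref{cor:background} gives \eqref{fail}, whose right side is positive by \eqref{transport}. Since example (i) provides a model on $D$, statement (c) fails.

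Finally, let $\Lambda=1$. By Theorem~\ref{thm:select}, the limit is correct exactly when $(f,g)$ lies in the kernel of the bounded linear map $(f,g)\mapsto\Pi_{\cG(\pp)}(\nabla u(\pp)|_D)\in L_2(\mu;\KK)$. We have just shown that this map is nonzero.
\end{proof}

\subsection{Mixed boundary conditions}

For a constant background and $\Gamma_D=\partial\Omega$, condition (a) is Dahlberg's theorem \cite{Dahlberg}. Mixed boundary conditions behave differently.

\begin{proposition}\label{prop:junction}
Suppose that, in Cartesian coordinates near a boundary point $0$, the background $\bar\pp$ is constant, $\Omega=\{x_2>0\}$, and $\Gamma_D=\{x_2=0,\ x_1<0\}$. Then the statements of Theorem~\ref{thm:equiv} fail.
\end{proposition}
\begin{proof}
Fix a ball $B\Subset\Omega$ and let $\psi\in\U$ solve $(\bar\pp\nabla\psi,\nabla\varphi)=\int_B\varphi$ for $\varphi\in\U$. Then $\psi>0$ in $\Omega$. Near $0$ it is harmonic and, by reflection, smooth up to the boundary away from $\{x_1=x_2=0\}$.

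Write $x_1+ix_2=re^{i\theta}$. For small $R$, consider on $Q:=\{r<R,\ 0<\theta<\pi,\ |x_3|,\dots,|x_d|<R\}$ the function
\[
b:=r^{-1/2}\sinh(mr)\cos\frac\theta2\,\prod_{j\ge3}\cos\frac{\pi x_j}{2R},\qquad m:=\frac{\pi\sqrt{d-2}}{2R},
\]
with $b:=r^{1/2}\cos(\theta/2)$ if $d=2$. It is harmonic and belongs to $H^1(Q)$. It satisfies the Neumann condition at $\theta=0$, and vanishes at $\theta=\pi$ and at $|x_j|=R$, $j\ge3$.

By positivity and Hopf's lemma, $\psi\ge cb$ at $r=R$ for some $c>0$. Testing with $(cb-\psi)_+$ gives $\psi\ge cb$ in $Q$. Hence $\partial_2\psi\gtrsim|x_1|^{-1/2}$ on $\Gamma_D$ near $0$, so $\partial_2\psi$ is not square integrable there.

For smooth $\varphi$ supported near $0$ and in $\{x_1<0\}$, we test the equation for $\psi$ with $E_{\bar\pp}\varphi-\varphi$ and obtain
\[
\int_BE_{\bar\pp}\varphi=-(\bar\pp\nabla\psi,\nabla\varphi)=\int_{\Gamma_D}\bar\pp\,\partial_2\psi\,\varphi .
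\]
This functional is unbounded in the $L_2(\Gamma_D)$-norm. So \eqref{harnack} fails, and with it (a).
\end{proof}

The data in the proof of Theorem~\ref{thm:equiv} were tailored to a ghost. In the next example the domain is smooth and the data are ordinary.

\begin{proposition}\label{prop:disc}
Let $\Omega$ be the unit disc, let $\Gamma_D$ be an arc with two distinct endpoints, and let $\bar\pp=1$ and $f=0$. Suppose that $\nabla u(\bar\pp)(x_0)\ne0$. Then there is $C$ such that, for all small $\e$, every model on a set $D\subset B(x_0,\e)$, and every trained sequence,
\[
\limsup_{n\to\infty}\EE\|\nabla w_n\|_D^2\le C\Lambda^2\e^2\,\EE\|\nabla u\|_D^2 .
\]
\end{proposition}
\begin{proof}
Let $\Phi$ be a M\"obius map of $\Omega$ onto the upper half-plane that takes $\Gamma_D$ to the negative real axis. For $0<t<1/4$ and $\delta>0$, set
\[
z_{t,\delta}:=\re\big(\Phi^{t-1/2}\exp(-\delta\Phi^{-1/4})\big).
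\]
Since $\re\Phi^{-1/4}\ge|\Phi|^{-1/4}/\sqrt2$, this harmonic function is bounded and belongs to $H^1(\Omega)$. It satisfies the Neumann condition, because the expression in parentheses is real on $\Gamma_N$.

As $\delta\to0$, its trace converges in $L_2(\Gamma_D)$ to $|\Phi|^{t-1/2}\sin(\pi t)$, by dominated convergence. The squared norm of this limit is $O(t)$. Letting $t\to0$ shows that the gradient of $z_-:=\re\Phi^{-1/2}$ is a ghost on every $D\Subset\Omega$. Replacing $\Phi$ by $1/\Phi$ gives the same for $z_+:=\re\Phi^{1/2}$.

The quotient $(\Phi^{1/2})'/(\Phi^{-1/2})'=-\Phi$ is not real at $x_0$, so $\nabla z_\pm(x_0)$ span $\R^2$. Choose a combination $z$ of $z_\pm$ with $\nabla z(x_0)=\nabla u(\bar\pp)(x_0)$. Then $|\nabla u(\bar\pp)-\nabla z|\lesssim\e|\nabla u(\bar\pp)|$ on $B(x_0,\e)$, and Corollary~\ref{cor:background} applies.
\end{proof}

Thus the trained surrogate steers the flow around a small uncertain inclusion, while its boundary error and its residual both tend to zero.

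\section{Loss of the boundary data for general hypothesis classes}
\label{sec:total}

We now remove the encoder and restrict the decoder. As in the diffusion benchmarks of \cite{QDC}, we prescribe Dirichlet data on two opposite faces. Let
\[
\Omega=(0,1)^d,\qquad\Gamma_D=\{0,1\}\times(0,1)^{d-1},\qquad f=0,\qquad D=\{x\in\Omega:2^{-j_0}<x_1<1-2^{-j_0}\},
\]
where $j_0\ge2$ is an arbitrary integer. We consider classes $\cH_n\subset\HH$ in which $\tau(x)$ and $\nabla w(x)$ are Borel functions of $x$ and of finitely many real parameters.

\begin{assumption}[Polynomial complexity]\label{ass:poly}
There are $C,q\ge1$ and $m\in\mathbb N$ such that the following hold for all $n$.
\begin{enumerate}[label=(\roman*)]
\item Every $\bv\in\HH$ that is smooth on $\overline\Omega$ satisfies $\operatorname{dist}_\HH(\bv,\cH_n)\le Cn^{-1/q}\|\bv\|_{C^m}$.
\item For $i=1,\dots,d$, the family of sets
\[
\{(x,a,b,c)\in\Omega\times\R^3:a\tau_i(x)+b\,\partial_iw(x)>c\},\qquad[\tau,w]\in\cH_n,
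\]
has VC dimension at most $Cn^q$.
\end{enumerate}
\end{assumption}

Raviart--Thomas and Lagrange pairs of fixed order on uniform meshes of size $1/n$ satisfy Assumption~\ref{ass:poly}. So do ReLU or tanh networks with at most $n$ neurons, of any depth and with no bound on the weights. For networks, the Neumann condition is imposed by multiplying $\tau_i$, $i\ge2$, by $x_i(1-x_i)$. Property (i) then holds already for shallow networks \cite{SX}, and (ii) follows from \cite{GJ,KM}.

A surrogate is now any measurable map $\bv_n=[\tau_n,w_n]:\PP\to\cH_n$. We only require it to compete with the best prediction that ignores the coefficient:
\begin{equation}\label{compete}
R_1(\bv_n)\lesssim e_n+\frac1n,\qquad e_n:=\inf_{\bv\in\cH_n}\EE\big[\cL_1(\bv;\pp)\big].
\end{equation}
For any fixed penalty weight, this holds for minimizers of the risk over any set of surrogates that contains the constant maps. It also holds if the loss is minimized separately for each $\pp$.

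\begin{theorem}\label{thm:total}
Let $0\le s<1/2$. There is a probability measure $\mu$ on uniformly elliptic scalar coefficients with the following property. For every $g\in C^\infty(\overline\Omega)$, all classes satisfying Assumption~\ref{ass:poly}, and all surrogates satisfying \eqref{compete},
\[
R_1(\bv_n)\to0,\qquad\text{and}\qquad\nabla w_n\to0,\quad\tau_n\to0\quad\text{in measure on }\PP\times D .
\]
In addition, $\mu$ can be chosen to have either one of the following properties.
\begin{enumerate}[label=(\alph*)]
\item The risk decays algebraically: $R_1(\bv_n)\lesssim n^{-\gamma}$ with $\gamma=\gamma(s,q,m)>0$.
\item If $s=0$, then $1-\delta\le\pp\le1+\delta$ for a prescribed $\delta\in(0,1)$.
\end{enumerate}
\end{theorem}

The true flux does not vanish on $D$ in general. For $g=1-x_1$, let $\chi(x_1)$ be a Lipschitz function that equals $1$ to the left of $D$ and $0$ to its right. Testing with $u-\chi$ gives
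\begin{equation}\label{trueflux}
\int_D\sigma_1(\pp)\chi'\,dx=\int_\Omega\pp|\nabla u(\pp)|^2\,dx\ge\alpha .
\end{equation}

The proof of Theorem~\ref{thm:total} has two ingredients. The first is a coating of the Dirichlet faces that absorbs any smooth boundary datum at vanishing loss. It is constructed in \ref{app:layers}.

\begin{proposition}\label{prop:layers}
In each of the following cases there is a coefficient $\bar\pp$ with $1-\delta\le\bar\pp\le1$ and $\bar\pp=1$ on $D$, such that for every $g\in C^\infty(\overline\Omega)$ there are smooth pairs $\bv^k\in\HH$ that vanish on $D$ and satisfy the stated bounds.
\begin{enumerate}[label=(\alph*)]
\item Let $0\le s<1/2$. For some $\delta\in(0,1)$ and integers $M,K\ge2$ depending on $s$, and for numbers $\ell_k\in(0,1)$ with $\ell_{k+1}=\ell_k^K$,
\[
\cL_1(\bv^k;\bar\pp)\lesssim\ell_k,\qquad\|\bv^k\|_{C^m}\lesssim\ell_k^{-M(m+2)} .
\]
\item Let $s=0$ and let $\delta\in(0,1)$ be arbitrary. For some $\vartheta\in(0,1)$ and numbers $N_k\ge1$,
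\[
\cL_1(\bv^k;\bar\pp)\lesssim\vartheta^k,\qquad\|\bv^k\|_{C^m}\lesssim N_k\quad(k\ge m).
\]
\end{enumerate}
The bounds hold for every $m$, and only the implied constants depend on $g$ and $m$.
\end{proposition}

The second ingredient replaces \eqref{split}. Where $\partial_iw$ is not small, a small residual forces $\tau_i/\partial_iw$ to approximate $\pp$. A class of limited complexity cannot achieve this for the random field \eqref{haar}.

\begin{lemma}\label{lem:vc}
Let $\mu$ be the law of \eqref{haar} and let Assumption~\ref{ass:poly}(ii) hold. Suppose that $j\ge j_0$, $2^j\ge n^q$ and $t_j>0$. Then every surrogate $\bv=[\tau,w]:\PP\to\cH_n$ satisfies, for all $\e,\eta>0$ and $i=1,\dots,d$,
\[
(\mu\otimes dx)\{(\pp,x)\in\PP\times D:|\partial_iw|>\eta\}\le\frac\e{t_j}+C'\sqrt{j2^{-j}}+\frac{R_1(\bv)}{(\e\eta)^2},
\]
where $C'$ depends only on $C$ and $d$.
\end{lemma}
\begin{proof}
With each element of $\cH_n$ we associate the set
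\[
G:=\{(x,a)\in D\times\R:|\tau_i(x)-a\,\partial_iw(x)|<\e|\partial_iw(x)|\}.
\]
If $|\partial_iw(x)|>\eta$ and $(x,\pp(x))\notin G$, then $|\tau-\pp\nabla w|(x)\ge\e\eta$. By Chebyshev's inequality, these points account for the last term. It remains to bound $\EE\sup_G|\{x\in D:(x,\pp(x))\in G\}|$.

Each $x$-section of $G$ is an interval of length at most $2\e$. Moreover, $(x,a)\in G$ exactly when the two numbers $\tau_i(x)-(a\pm\e)\partial_iw(x)$ have strictly opposite signs. By Sauer's lemma, the sets $G$ therefore cut out at most $(4N+1)^{Cn^q}$ subsets of any $N$ points.

Let $N:=\#\mathcal Q_j$, so that $2^{2j-1}\le N\le2^{dj}$, and let $x_Q$ be the lower corner of $Q$. Fix a shift $x'\in(0,2^{-j})^d$ and condition on all variables in \eqref{haar} at levels other than $j$. For almost every shift, the points
\[
X_Q:=\big(x_Q+x',\,\pp(x_Q+x')\big),\qquad Q\in\mathcal Q_j,
\]
are independent, and their last coordinates are uniform on intervals of length $2t_j$. Thus $X_Q\in G$ with probability at most $\e/t_j$. Symmetrization and the maximal inequality for finitely many Rademacher sums require only independence \cite{BLM}. They give
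\[
\EE\sup_G\frac1N\sum_Q\mathbf 1_G(X_Q)\le\frac\e{t_j}+2\sqrt{\frac{2Cn^q\log(4N+1)}N}\le\frac\e{t_j}+C'\sqrt{j2^{-j}} .
\]
Averaging over the shift and the conditioned variables proves the claim, since $|D|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Take $\bar\pp$ from Proposition~\ref{prop:layers}, and let $\mu$ be the law of \eqref{haar} with amplitudes chosen below. Since $\bv^k$ vanishes on $D$, we have $\cL_1(\bv^k;\pp)=\cL_1(\bv^k;\bar\pp)$ for all $\pp\in\PP$. The operators $\cB_\pp$ are uniformly bounded, so Assumption~\ref{ass:poly}(i) gives
\begin{equation}\label{en}
e_n\lesssim\cL_1(\bv^k;\bar\pp)+n^{-2/q}\|\bv^k\|_{C^m}^2\qquad\text{for all }k .
\end{equation}

\emph{Case (a).} Set $t_j:=1/(2j^2)$, so that $1/2\le\pp\le3/2$ on $D$. Let $M':=2M(m+2)+1$. For large $n$, take the largest $k$ with $\ell_k^{M'}\ge n^{-2/q}$. By \eqref{en},
\[
e_n\lesssim\ell_k=\ell_{k+1}^{1/K}\le n^{-\gamma},\qquad\gamma:=\frac2{qKM'}\le1 .
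\]
Hence $R_1(\bv_n)\lesssim n^{-\gamma}$. Apply Lemma~\ref{lem:vc} with $n^q\le2^j<2n^q$ and $\e=n^{-\gamma/4}$. As $t_j\eqsim(\log n)^{-2}$, all three terms tend to zero.

\emph{Case (b).} Choose strictly increasing integers $n_k\ge(N_k\vartheta^{-k})^k$, and then strictly increasing levels $j_k>j_0$, $k\ge1$, with $2^{j_k}\ge n_{k+1}^k$. Set $t_{j_k}:=\delta/(2k^2)$ and $t_j:=0$ at all other levels. Then $|\pp-1|\le\delta$. These choices depend neither on $g$ nor on the classes.

Let $n_k\le n<n_{k+1}$ with $k\ge\max\{q,m\}$. Then $n^{-1/q}N_k\le\vartheta^k$, so \eqref{en} and \eqref{compete} give $R_1(\bv_n)\lesssim\vartheta^k$. Also $2^{j_k}\ge n^q$. Apply Lemma~\ref{lem:vc} with $j=j_k$ and $\e=\vartheta^{k/4}$. Again all three terms tend to zero.

In both cases $\nabla w_n\to0$ in measure on $\PP\times D$. The same follows for $\tau_n$, because $\EE\|\tau_n-\pp\nabla w_n\|^2\to0$.
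\end{proof}

\begin{corollary}\label{cor:sharp}
Let $0\le s\le1/2$ and let the classes $\cH_n$ satisfy Assumption~\ref{ass:poly}. Consider sequences $\bv_n\in\cH_n$ that minimize $\cL_1(\cdot;\pp)$ up to an error $1/n$. All of them converge to the exact solution, for every uniformly elliptic scalar coefficient and every smooth $g$, if and only if $s=1/2$. This holds both for convergence in $\HH$ and for convergence of the flux in measure on $D$.
\end{corollary}
\begin{proof}
Smooth pairs are dense in $\HH$, by reflection across $\Gamma_N$, dilation in $x_1$, and mollification. Hence the minimal loss tends to zero, and for $s=1/2$ convergence in $\HH$ follows from \eqref{correct}.

For $s<1/2$, take $\mu$ from Theorem~\ref{thm:total} and $g=1-x_1$. Let $\bv_n(\pp)$ be the first admissible element of a countable dense subset of $\cH_n$. These surrogates are measurable and satisfy \eqref{compete}. Along a subsequence, $\tau_n(\pp)\to0$ in measure on $D$ for almost every $\pp$, whereas $\sigma(\pp)|_D\ne0$ by \eqref{trueflux}.
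\end{proof}

\section{Conclusions, limitations, and future work}
\label{sec:conclusions}

For stationary diffusion, the treatment of the Dirichlet condition can decide which operator is learned. Under Assumption~\ref{ass:model}, the $L_2$ penalty converges in the interior exactly when it provides an interior error bound. Over all uniformly elliptic coefficients, no $H^s$ penalty with $s<1/2$ converges. The lifted loss of \cite{QDC} is not affected, since it is equivalent to the error.

All results concern the exact risk and near-global minimizers. They are asymptotic, and we report no computations. With a fixed training set that the encoder separates, the variance term in \eqref{split} is absent from the empirical risk. Assumption~\ref{ass:model} excludes point sensors for continuous fields, whose conditional variance vanishes at the sensors. Sections~\ref{sec:select} and~\ref{sec:criterion} give no bound on the decoder size needed for \eqref{trained}, and their negative conclusions require a known coefficient near the boundary; see Remark~\ref{rem:whole}. Theorem~\ref{thm:total} needs neither an encoder nor an unrestricted decoder, but its coefficient is rough and built for the purpose, and the exponent $\gamma$ is small.

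It remains to determine the network sizes at which the effect becomes visible at an ordinary Dirichlet--Neumann junction. Another open problem is a counterpart of Theorem~\ref{thm:equiv} for linear elasticity, where the maximum principle used in its proof is not available.

\appendix

\section{Construction of the boundary layers}
\label{app:layers}

We prove Proposition~\ref{prop:layers}. It suffices to treat the face $x_1=0$. The coefficient will be even about $x_1=1/2$, and $\bv^k$ is the sum of the pair constructed below and its mirrored counterpart for the face $x_1=1$.

\subsection{An exact periodic solution}

Fix a smooth even function $\chi:[-\pi/2,\pi/2]\to[0,1]$ with $\chi=0$ for $|\theta|\le\pi/4$ and $\chi=1$ for $|\theta|\ge\pi/3$. For $\delta\in(0,1)$ set $a:=1-\delta\chi$. Let $\lambda^2$, with $\lambda>0$, be the lowest eigenvalue of
\[
-(a\Theta')'=\lambda^2a\Theta,\qquad\Theta(\pm\pi/2)=0 .
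\]
The eigenfunction is smooth and even, and we normalize it by $\Theta(0)=1$. We have
\begin{equation}\label{lambda}
\lambda<1\quad\text{for every }\delta,\qquad\lambda\to0\quad\text{as }\delta\to1 .
\end{equation}
For the first claim, insert $\cos\theta$ into the Rayleigh quotient and note that $\int a(\sin^2\theta-\cos^2\theta)=\delta\int\chi\cos2\theta<0$. For the second, insert a fixed function that equals $1$ for $|\theta|\le\pi/3$.

For $t>0$ and $y\in\R$, let
\[
\zeta:=\tanh\frac{\pi(t+iy)}2=\frac{\sinh\pi t+i\sin\pi y}{\cosh\pi t+\cos\pi y},\qquad\theta:=\arg\zeta\in(-\pi/2,\pi/2),
\]
and define the following functions of $(t,y)$, which are $2$-periodic in $y$:
\[
A:=a(\theta),\qquad W:=1-|\zeta|^{-\lambda}\Theta(\theta),\qquad V:=-\lambda^{-1}|\zeta|^{-\lambda}a(\theta)\Theta'(\theta).
\]
They satisfy
\begin{equation}\label{CR}
A\nabla W=\rot V:=(\partial_yV,-\partial_tV),\qquad V=0\quad\text{for }y\in\mathbb Z .
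\end{equation}
Indeed, in the coordinates $(\log|\zeta|,\theta)$ the first relation follows from the eigenvalue equation, and it is invariant under holomorphic changes of variables. The second holds because $\Theta'(0)=0$.

Let $r$ be the distance from $(t,y)$ to $\{0\}\times\mathbb Z$. For $t\le2$ we have $|\zeta|\gtrsim r$ and $|\Theta(\theta)|\lesssim\cos\theta\lesssim t/r$, and the derivatives of $\log\zeta$ of order $m\ge1$ are $O(r^{-m})$. For $t\ge1$, the function $\zeta-1$ and its derivatives are $O(e^{-\pi t})$. Consequently, for all $m\ge0$,
\begin{align}
|\nabla^m(W-1)|+|\nabla^mV|&\lesssim r^{-\lambda-m},\qquad|W-1|\lesssim t\,r^{-1-\lambda}&&(t\le2),\label{near}\\
|\nabla^mW|+|\nabla^mV|&\lesssim e^{-\pi t}&&(t\ge1).\label{far}
\end{align}

\subsection{Scaling and stacking}

Let $\ell_i\downarrow0$ be reciprocals of integers with $\sqrt{\ell_1}\le2^{-j_0}$, and let $\rho_i\in(0,1]$. Denote by $A_i,W_i,V_i$ the functions $A,W,V$ evaluated at $(\rho_i+x_1/\ell_i,\ x_2/\ell_i)$. They are smooth on $\overline\Omega$, since the shift $\rho_i$ moves the singular points out of the domain. Define
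\[
\bar\pp:=A_i\quad\text{for }\sqrt{\ell_{i+1}}<x_1\le\sqrt{\ell_i},\qquad\bar\pp:=1\quad\text{for }\sqrt{\ell_1}<x_1\le1/2 .
\]
Fix a smooth cutoff $\eta$ with $\eta=1$ on $[0,1/2]$ and $\eta=0$ on $[1,\infty)$. For $h\in C^\infty(\overline\Omega)$, put $G:=h\,\eta(x_1/\sqrt{\ell_i})$ and
\[
\bv_i(h)=[\tau,w]:=[\rot(GV_i),\ GW_i],\qquad\rot:=(\partial_2,-\partial_1,0,\dots,0).
\]
Then $\dv\tau=0$, and $\tau$ has zero normal component on $\Gamma_N$ by \eqref{CR}. Thus $\bv_i(h)\in\HH$. This pair vanishes for $x_1\ge\sqrt{\ell_i}$, and $w=hW_i$ at $x_1=0$. By \eqref{near} and \eqref{far},
\begin{equation}\label{Cm}
\|\bv_i(h)\|_{C^m}\lesssim(\rho_i\ell_i)^{-m-2}\|h\|_{C^{m+1}} .
\end{equation}

By \eqref{CR},
\[
\tau-A_i\nabla w=V_i\rot G-A_iW_i\nabla G .
\]
Since $\lambda<1$, the bounds \eqref{near} and \eqref{far} give $\|W_i\|^2+\|V_i\|^2\lesssim\ell_i$, uniformly in $\rho_i$. The derivative of the cutoff is $O(\ell_i^{-1/2})$, but on its support $W_i$ and $V_i$ are $O(\exp(-\pi\ell_i^{-1/2}/2))$. Hence $\|\tau-A_i\nabla w\|\lesssim\sqrt{\ell_i}\,\|h\|_{C^1}$.

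On the support of $w$, the coefficients $\bar\pp$ and $A_i$ differ only in a strip of volume $\sqrt{\ell_{i+1}}$. Together with \eqref{Cm} for $m=1$, this yields
\begin{equation}\label{res}
\|\tau-\bar\pp\nabla w\|\lesssim\sqrt{\ell_i}\,\|h\|_{C^1}+\ell_{i+1}^{1/4}(\rho_i\ell_i)^{-3}\|h\|_{C^2} .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:layers}(a)}

By \eqref{lambda}, we can choose $\delta$ with $\lambda<1/2-s$. Take an integer $M$ with $(M-1)(1/2-\lambda-s)\ge1$, and set
\[
\ell_1:=4^{-j_0},\qquad K:=12M+2,\qquad\ell_{k+1}:=\ell_k^K,\qquad\rho_k:=\ell_k^{M-1},\qquad\bv^k:=\bv_k(g).
\]
The $C^m$-bound is \eqref{Cm}. By \eqref{res}, the interior residual has norm $O(\sqrt{\ell_k})$.

The boundary error at $x_1=0$ is $g\,(W(\rho_k,x_2/\ell_k)-1)$. By \eqref{near}, its $L_2$-norm on the face is $O(\rho_k^{1/2-\lambda})$ and its $H^1$-norm is $O(\ell_k^{-1}\rho_k^{-1/2-\lambda})$. By interpolation, its $H^s$-norm is at most a constant times
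\[
\rho_k^{1/2-\lambda-s}\ell_k^{-s}\le\ell_k^{1-s}\le\sqrt{\ell_k} .
\]
Hence $\cL_1(\bv^k;\bar\pp)\lesssim\ell_k$. \qed

\subsection{Proof of Proposition~\ref{prop:layers}(b)}

Now $\delta$ is arbitrary, and we only know that $\lambda<1$. One layer will reduce the boundary error by a fixed factor, so we combine many layers.

By \eqref{near}, $\int_0^2|W(\rho,y)-1|\,dy\lesssim\rho^{1-\lambda}$. We can therefore fix $\rho$ such that $W(\rho,\cdot)$ has nonzero mean. Then there are $c\in\R$ and $\vartheta\in(1/4,1)$ with
\[
\frac12\int_0^2\big(1-cW(\rho,y)\big)^2dy<\vartheta .
\]
Take $\rho_i=\rho$ for all $i$. Split the positive integers into consecutive blocks $I_1,I_2,\dots$ with $\#I_k=k$. For $i\in I_k$, set
\[
b_i(x_2):=1-cW(\rho,x_2/\ell_i),\qquad P_i:=\prod_{i'\in I_k,\ i'<i}b_{i'} .
\]
The function $P_i$ depends only on $\ell_1,\dots,\ell_{i-1}$. We choose the $\ell_i$ successively, so small that
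\[
\sqrt{\ell_i}\,\|P_i\|_{C^1}\le2^{-i},\qquad
\ell_i^{1/4}\ell_{i-1}^{-3}\|P_{i-1}\|_{C^2}\le2^{-i}\quad(i\ge2),\qquad
\|P_ib_i\|^2_{L_2(0,1)}\le\vartheta\|P_i\|^2_{L_2(0,1)} .
\]
The last condition can be met because $b_i^2$ converges weakly to its mean as $\ell_i\to0$. None of these conditions involves $g$. Define
\[
\bv^k:=\sum_{i\in I_k}\bv_i(c\,gP_i).
\]
By \eqref{res}, its interior residual has norm at most a constant times $\sum_{i\in I_k}2^{-i}\le2^{1-k}$. At $x_1=0$, the trace of its state component telescopes:
\[
\sum_{i\in I_k}gP_i(1-b_i)=g-g\prod_{i\in I_k}b_i .
\]
The squared boundary error is thus at most $\vartheta^k\|g\|^2_{C^0}$, and $\cL_1(\bv^k;\bar\pp)\lesssim\vartheta^k$. Finally, \eqref{Cm} gives the $C^m$-bound for $m\le k$ with
\[
N_k:=\sum_{i\in I_k}(\rho\ell_i)^{-k-2}\|P_i\|_{C^{k+1}}\ge1 .
\]
\qed

\end{document}
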